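# A SHORT PROOF THAT EMPIRICAL BAYES DOES NOT UNDERSMOOTH

Claude

*Autonomous unpublished manuscript*

Belitser and Enikeeva proved that, in the white noise model, the marginal maximum likelihood estimator of the smoothness falls noticeably below the Sobolev smoothness of the signal only with exponentially small probability. We give a short proof of this theorem. One event, concerning a chi-square random walk, controls the likelihood at all values of the smoothness. The restriction on the size of the grid therefore disappears, and the constants are explicit. We also prove their companion bound on oversmoothing for margins up to one, and show that it needs a correction for larger margins.

*AMS subject classification.* Primary 62C12; secondary 62G20, 62G10.

*Key words and phrases.* Empirical Bayes, marginal likelihood, maximal inequality, undersmoothing.

## 1 Introduction

Consider the observations
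$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N,$$
where the $\xi_i$ are independent standard normal variables and the signal $\theta\in\ell_2$ is unknown. We measure its regularity on the Sobolev scale
$$\Theta_\beta=\{\theta:\ A_\theta(\beta)<\infty\},\qquad A_\theta(\beta)=\sum_{i=1}^\infty i^{2\beta}\theta_i^2 .$$
Belitser and Enikeeva (2005), referred to below as BE, give the coordinates independent $\mathcal N(0,i^{-2\beta-1})$ priors and study the maximizer $\hat\beta$ of the marginal likelihood over a finite grid. Their main theorem (BE, Theorem 1) says that, for $\theta\in\Theta_{\beta_0}$, the event $\hat\beta\le\beta_0-c/\log n$ has exponentially small probability. This controls the type I error of their smoothness test. All our references to BE are to the 2005 report.

The proof in BE starts from a Chernoff bound at each grid point. Following Belitser and Ghosal (2003), it splits the exponent into three series and estimates them separately, with the help of a lemma on their asymptotics. A union bound over the grid concludes the argument.

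Knapik, Szabó, van der Vaart and van Zanten (2016, Lemma 2.1 and Theorem 2.2) allow maximization over an interval, by controlling the derivative of the log-likelihood uniformly in $\beta$; see also Szabó, van der Vaart and van Zanten (2015). They obtain $\hat\beta\ge\beta_0-c/\log n$ with probability tending to one, where $c$ depends on the Sobolev radius. Rousseau and Szabó (2017) locate marginal likelihood estimators by means of small ball probabilities, tests and coverings. These results apply to more general models, but they do not state the exponential bound.

Our proof needs no discretization, chaining or series asymptotics. Let $D$ be the area under the curve of posterior shrinkage weights. The weights decrease with the frequency, so a single bound on the partial sums of the $\xi_i^2$ controls the noise for all $\beta$ at once. It shows that the noise adds at most about $\frac32D$ to twice the log-likelihood. The determinant term subtracts at least about $\frac74D$. Hence the maximizer cannot have a large $D$.

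The probabilistic ingredients are classical. Chi-square random walks describe overfitting among nested models in Woodroofe (1982). The principle that ordered weights behave like spectral cut-offs goes back to Kneip (1994); see also Golubev (2010). Doob's inequality is applied to chi-square partial sums in, for example, Blanchard, Hoffmann and Reiß (2018). Our contribution is to observe that these ideas, together with an integral formula for the determinant, give the whole theorem.

Section 2 fixes the notation. Section 3 contains the undersmoothing theorem and an independent result on oversmoothing. The lemmas behind them are proved in Section 4. Section 5 shows by an example that the oversmoothing bound of BE fails outside the range in which we recover it.

## 2 Empirical Bayes approach

For $\beta\ge1/2$ and $t>0$ put
$$\tau_i^2(\beta)=i^{-2\beta-1},\qquad m(\beta)=n^{1/(2\beta+1)},\qquad w_\beta(t)=\frac{n}{n+t^{2\beta+1}} .$$
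Under the prior $\bigotimes_i\mathcal N(0,\tau_i^2(\beta))$, the posterior mean of $\theta_i$ is $w_\beta(i)X_i$, and the data have the marginal law $\bigotimes_i\mathcal N(0,\tau_i^2(\beta)+n^{-1})$. Twice the logarithm of its density with respect to the law of pure noise is
$$\ell(\beta)=n\sum_{i=1}^\infty w_\beta(i)X_i^2-\Lambda(\beta),\qquad \Lambda(\beta)=\sum_{i=1}^\infty\log\big(1+n\tau_i^2(\beta)\big). \tag{1}$$
Since $w_\beta(i)\le ni^{-2}$, the first series converges almost surely for all $\beta\ge1/2$ simultaneously.

Let $\hat\beta$ be a measurable maximizer of $\ell$ over a set $S_n\subseteq[1/2,\infty)$. For finite $S_n$ this is the estimator of BE, who minimize $\ell(\beta_0)-\ell(\beta)$. The signal enters our undersmoothing bound only through
$$R_n(\theta,\beta_0)=\sum_{i=1}^\infty\min\{n,\,i^{2\beta_0+1}\}\,\theta_i^2 .$$

## 3 Main results

We begin with undersmoothing. The set $S_n$ may be infinite here. The last assertion below is Theorem 1 of BE.

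**Theorem 1.** *Let $\theta\in\Theta_{\beta_0}$ and $\beta_0\in S_n$. There is an integer $N=N(\beta_0,\theta)$ such that, for all $n\ge N$, all $C>0$ and all*
$$c>c_0(\beta_0,C):=\tfrac12(2\beta_0+1)^2\log(16\beta_0+9+18C),$$
*we have*
$$\mathrm P_\theta\Big\{\hat\beta\le\beta_0-\frac{c}{\log n}\Big\}\le\exp\big\{-Cn^{1/(2\beta_0+1)}\big\}. \tag{2}$$
*In particular, suppose that $|S_n\cap[1/2,\beta_0]|\le C_1\exp\{C_2n^{1/(2\beta_0+1)}\}$ with $C_1,C_2>0$. Then for $n\ge N$ and $c>C_0:=c_0(\beta_0,C+C_2+1)$, the probability in (2) is strictly less than $C_1\exp\{-Cn^{1/(2\beta_0+1)}\}$.*

*Proof.* Write $m_0=m(\beta_0)$ and $R=R_n(\theta,\beta_0)$. Since $n=m_0^{2\beta_0+1}$,
$$\frac{R}{m_0}\le\sum_{i=1}^\infty i^{2\beta_0}\theta_i^2\min\Big\{1,\frac{i}{m_0}\Big\}, \tag{3}$$
which tends to zero by dominated convergence. Choose $N\ge2$ such that $60R+49\le m_0$ for $n\ge N$. As $\ell(\hat\beta)\ge\ell(\beta_0)$, Lemma 3 below with $x=Cm_0$ gives
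$$m(\hat\beta)\le(16\beta_0+9+18C)\,m_0$$
with probability at least $1-e^{-Cm_0}$. On the other hand, $\hat\beta\le\beta_0-c/\log n$ implies
$$\log\frac{m(\hat\beta)}{m_0}=\frac{2(\beta_0-\hat\beta)\log n}{(2\hat\beta+1)(2\beta_0+1)}\ge\frac{2c}{(2\beta_0+1)^2}.$$
For $c>c_0(\beta_0,C)$ the two inequalities are incompatible, which proves (2).

Since $\beta_0\in S_n$, the cardinality assumption forces $C_1\ge e^{-C_2m_0}$. The last assertion therefore follows from (2) with $C+C_2+1$ in place of $C$. □

**Remark 1.** By (3), $R\le A_\theta(\beta_0)m_0$ for every $n$. Thus (2) holds for all $n\ge2$, uniformly over any ball $\{A_\theta(\beta_0)\le Q\}$, if the number $9$ in $c_0$ is replaced by $57+60Q$.

We turn to oversmoothing. Let $S_n$ be finite, and suppose that the smoothness $\bar\beta=\sup\{\beta:A_\theta(\beta)<\infty\}$ lies in $(1/2,\infty)$. Fix a margin $\delta_A>0$ and put
$$\beta_A=\bar\beta+\delta_A,\qquad a_i(\beta,\beta')=n\big(w_{\beta'}(i)-w_\beta(i)\big).$$
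The following condition is due to BE. In their notation $\kappa=K_A-K_2$, where $K_2=2+(2\bar\beta)^{-1}$.

**Condition A.** For every $n\ge N_A$ and every $\beta\in S_n$ with $\beta\ge\beta_A$, some $\beta'\in S_n\cap(\bar\beta,\beta)$ satisfies
$$\sum_{i=1}^\infty a_i(\beta,\beta')\Big(\frac{\theta_i^2}{2}-\tau_i^2(\beta')\Big)\ge\kappa\,n^{1-2\beta'/(2\beta+1)}. \tag{4}$$

**Theorem 2.** *Under Condition A, for all $n\ge N_A$,*
$$\mathrm P_\theta\{\hat\beta\ge\bar\beta+\delta_A\}\le|S_n|\exp\Big\{-\frac\kappa2\,n^{1/(2\bar\beta+2\delta_A+1)}\Big\}.$$

*Proof.* For $\kappa\le0$ the bound is trivial. Otherwise sum the bound of Lemma 4 over the points $\beta\ge\beta_A$ of $S_n$. □

**Remark 2.** Theorem 2 of BE bounds the same probability, for large $n$, by
$$|S_n|\exp\big\{-\tfrac12(C_A-K_2)\,n^{1/(2\bar\beta+3)}\big\}, \tag{5}$$
where $C_A$ is the minimum of $K_A$ and a constant that may be taken arbitrarily large. We use the value of $K_2$ from their Condition A and their proof; the $1+(2\bar\beta)^{-1}$ in their statement appears to be a misprint. Since $C_A-K_2\le\kappa$, Theorem 2 implies (5) when $\delta_A\le1$, and it has a larger power of $n$ when $\delta_A<1$. For every $\delta_A>1$ the bound (5) is false in general; see Section 5.

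## 4 Auxiliary results

Lemmas 1–3 complete the proof of Theorem 1. The only tool beyond calculus is Doob's inequality: a nonnegative martingale $(M_k)$ with mean one satisfies $\mathrm P\{\sup_kM_k>e^x\}\le e^{-x}$.

**Lemma 1.** *Let $x>0$. With probability at least $1-e^{-x}$, every summable sequence $1\ge u_1\ge u_2\ge\dots\ge0$ satisfies*
$$\sum_{i=1}^\infty u_i\xi_i^2\le\frac75\sum_{i=1}^\infty u_i+4x .$$

*Proof.* Since $\mathrm Ee^{\xi_1^2/4}=\sqrt2$, Doob's inequality applies to $M_k=2^{-k/2}\exp\{\frac14\sum_{i\le k}\xi_i^2\}$. As $2\log2<7/5$, with probability at least $1-e^{-x}$ we have
$$\sum_{i\le k}\xi_i^2\le\tfrac75k+4x\qquad\text{for all }k .$$
Multiply by $u_k-u_{k+1}\ge0$ and sum over $k$. □

**Lemma 2.** *Let $\beta\ge1/2$ and $D(\beta)=\int_0^\infty w_\beta(t)\,dt$. Then*
$$m(\beta)\le D(\beta)\le2m(\beta),\qquad \tfrac74\big(D(\beta)-7\big)\le\Lambda(\beta)\le(2\beta+1)D(\beta).$$

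*Proof.* Put $p=2\beta+1\ge2$. Rescaling, and then substituting $1/u$ for $u$ on $(1,\infty)$, gives
$$\frac{D(\beta)}{m(\beta)}=\int_0^\infty\frac{du}{1+u^p}=\int_0^1\frac{1+u^{p-2}}{1+u^p}\,du\in[1,2].$$
Next, $\log(1+ni^{-p})=p\int_i^\infty w_\beta(t)\,t^{-1}dt$. Summing over $i$, we obtain
$$\Lambda(\beta)=p\int_0^\infty\frac{\lfloor t\rfloor}{t}\,w_\beta(t)\,dt,$$
where $\lfloor t\rfloor$ is the integer part of $t$. The ratio $\lfloor t\rfloor/t$ is at most $1$, and it is at least $7/8$ for $t\ge7$. Since $\int_0^7w_\beta\le7$, both bounds on $\Lambda(\beta)$ follow. □

**Lemma 3.** *Let $n\ge1$, $\theta\in\ell_2$, $\beta_0\ge1/2$ and $x>0$. With $\mathrm P_\theta$-probability at least $1-e^{-x}$, every $\beta\ge1/2$ with $\ell(\beta)\ge\ell(\beta_0)$ satisfies*
$$m(\beta)\le8(2\beta_0+1)\,m(\beta_0)+60R_n(\theta,\beta_0)+49+18x .$$

*Proof.* Write $R=R_n(\theta,\beta_0)$. We use the elementary inequalities
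$$w_\beta-w_{\beta_0}\le w_\beta(1-w_{\beta_0}),\qquad n\big(1-w_{\beta_0}(i)\big)\le\min\{n,i^{2\beta_0+1}\},\qquad nX_i^2\le15n\theta_i^2+\tfrac{15}{14}\xi_i^2 .$$
The function $w_\beta$ is decreasing with values in $[0,1]$, so $\sum_iw_\beta(i)\le D(\beta)$. On the event of Lemma 1, the inequality $\ell(\beta)\ge\ell(\beta_0)$ therefore gives
$$\begin{aligned}
\Lambda(\beta)-\Lambda(\beta_0)&\le\sum_iw_\beta(i)\big(1-w_{\beta_0}(i)\big)\,nX_i^2\\
&\le15R+\tfrac{15}{14}\sum_iw_\beta(i)\xi_i^2\ \le\ 15R+\tfrac32D(\beta)+\tfrac{30}{7}x .
\end{aligned}$$
By Lemma 2 the left side is at least $\frac74D(\beta)-\frac{49}4-2(2\beta_0+1)m(\beta_0)$. Solve for $D(\beta)$ and use $m(\beta)\le D(\beta)$. □

The remaining lemma is needed only for Theorem 2. The case $J=1$ in its proof is the argument of BE (Lemmas 3 and 7). The new step is to iterate Condition A, which replaces their Lemmas 5 and 6.

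**Lemma 4.** *Assume Condition A with $\kappa>0$. If $n\ge N_A$, $\beta\in S_n$ and $\beta\ge\beta_A$, then $\mathrm P_\theta\{\hat\beta=\beta\}\le\exp\{-\kappa\,m(\beta_A)/2\}$.*

*Proof.* Start from $\gamma_0=\beta$ and apply the map $\beta\mapsto\beta'$ of Condition A until a value below $\beta_A$ is reached. As $S_n$ is finite, this yields points $\gamma_0>\dots>\gamma_J$ of $S_n$ with $J\ge1$ and $\gamma_J<\beta_A$. Put
$$m_j=m(\gamma_j),\qquad v_{ij}=1-w_{\gamma_j}(i),\qquad d_i=v_{i0}-v_{iJ}\in[0,1].$$
Note that $n\tau_i^2(\gamma_j)=v_{ij}^{-1}-1$. Adding the $J$ inequalities (4) gives
$$\frac n2\sum_id_i\theta_i^2\ge H+\kappa M, \tag{6}$$
where
$$H=\sum_i\sum_{j=1}^J(v_{i,j-1}-v_{ij})(v_{ij}^{-1}-1),\qquad M=\sum_{j=1}^Jm_j\Big(\frac{m_j}{m_{j-1}}\Big)^{2\gamma_j}.$$
The $j$th term of $M$ is at least $m_j^2/m_{j-1}\ge m_j$. Hence $M\ge m_J$, and if $J\ge2$ then $M\ge m_{J-1}+m_J^2/m_{J-1}\ge2m_J$.

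By (1), $\ell(\beta)-\ell(\gamma_J)=\sum_i\big(\log(v_{i0}/v_{iJ})-d_i\,nX_i^2\big)$. This difference is nonnegative when $\hat\beta=\beta$. For $s\ge0$,
$$\mathrm E_\theta e^{-snX_i^2/2}=(1+s)^{-1/2}\exp\Big\{-\frac{sn\theta_i^2}{2(1+s)}\Big\}.$$
Apply Markov's inequality to $\exp\{\lambda(\ell(\beta)-\ell(\gamma_J))/2\}$ with $\lambda>0$. Using $d_i\le1$ and (6), we get
$$2\log\mathrm P_\theta\{\hat\beta=\beta\}\le\sum_i\Big(\lambda\log\frac{v_{i0}}{v_{iJ}}-\log(1+\lambda d_i)\Big)-\frac{2\lambda}{1+\lambda}(H+\kappa M). \tag{7}$$

If $J=1$, take $\lambda=1$. The $i$th summand is
$$\log\Big(1+\frac{d_i(v_{i1}^{-1}-1)}{1+d_i}\Big)\le d_i(v_{i1}^{-1}-1).$$
So the sum is at most $H$, and the right side of (7) is at most $-\kappa M\le-\kappa m_J$.

If $J\ge2$, take $\lambda=1/3$ and put
$$h_i=\log\frac{v_{i0}}{v_{iJ}}-d_i=\int_{v_{iJ}}^{v_{i0}}(t^{-1}-1)\,dt .$$
The integrand is at least $v_{i0}-t$, so $h_i\ge d_i^2/2$. The inner sum in $H$ is an upper Riemann sum for this integral, so $\sum_ih_i\le H$. The $i$th summand in (7) is at most $\lambda h_i+\lambda^2d_i^2/2\le\frac49h_i$. Thus the right side of (7) is at most $\frac49H-\frac12(H+\kappa M)\le-\kappa m_J$.

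In both cases the claim follows from $m_J\ge m(\beta_A)$. □

## 5 Discussion: margins larger than one

A signal may owe its low smoothness to coordinates so sparse that, for long stretches of $n$, the data do not reveal them. The following example uses this to show that (5) cannot be extended to $\delta_A>1$.

**Example 1.** Fix $\bar\beta>1/2$ and $\delta_A>1$, so that $1/(2\beta_A+1)<1/(2\bar\beta+3)$. Choose $a$ slightly below $1/(2\beta_A+1)$, and then $\beta_-\in(\bar\beta,\beta_A)$ and $\beta_+>\beta_A$ close to $\beta_A$, such that
$$a(1+2\beta_+-2\beta_-)<\frac1{2\beta_A+1},\qquad 1-2a\beta_-<\frac1{2\bar\beta+3}. \tag{8}$$
Let $S_n=\{1/2+k/n:1\le k\le n^2\}\cup\{\beta_-,\beta_+\}$. Let $I=\{i_1,i_2,\dots\}$ with $i_1=2$ and $i_{j+1}=2^{i_j}$, and set
$$\theta_i^2=4\tau_i^2(\beta_-)+i^{-2\bar\beta}\,\mathbf 1\{i\in I\}.$$
This signal has smoothness $\bar\beta$, and $A_\theta(\bar\beta)=\infty$.

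We first verify Condition A with $\beta'=\beta_-$. Let $\beta\ge\beta_A$ and $m=m(\beta)$. For all $i$ we have $a_i(\beta,\beta_-)\ge0$ and $\theta_i^2/2-\tau_i^2(\beta_-)\ge\tau_i^2(\beta_-)$. The interval $[m,2m]$ contains at least $m/2$ integers $i$. Each of them satisfies $w_\beta(i)\le1/2$. Each also satisfies $w_{\beta_-}(i)\ge w_{\beta_-}(2m(\beta_A))\ge3/4$, once $n$ exceeds a bound independent of $\beta$. The left side of (4) is then at least
$$\frac m2\cdot\frac n4\cdot(2m)^{-2\beta_--1}=2^{-2\beta_--4}\,n^{1-2\beta_-/(2\beta+1)} .$$
So Condition A holds with $\kappa=2^{-2\beta_--4}>0$.

Now let $n\to\infty$ along $I$, and put $\eta_i=\theta_i\mathbf 1\{i\le n^a\}$. The elements of $I$ below $n$ are at most $\log_2n$, and $n\sum_{i\in I,\,i\ge n}i^{-2\bar\beta}\le2$. Hence, by (8),
$$R_n(\eta,\beta_+)=O\big(n^{a(1+2\beta_+-2\beta_-)}\big)=o\big(m(\beta_A)\big),$$
$$n\|\theta-\eta\|^2=O\big(n^{1-2a\beta_-}\big)=o\big(n^{1/(2\bar\beta+3)}\big).$$
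Let $E=\{\hat\beta\ge\beta_A\}$. Since also $m(\beta_+)=o(m(\beta_A))$, Lemma 3 with signal $\eta$, $\beta_0=\beta_+$ and $x=1$ shows that $\mathrm P_\eta(E)\ge1/2$ for large $n\in I$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathrm P_\eta(E)^2\le\mathrm P_\theta(E)\;\mathrm E_\theta\Big(\frac{d\mathrm P_\eta}{d\mathrm P_\theta}\Big)^2=\mathrm P_\theta(E)\,e^{n\|\theta-\eta\|^2}.$$
Thus $\mathrm P_\theta(E)\ge\exp\{-o(n^{1/(2\bar\beta+3)})\}$ along $I$. As $|S_n|\le n^2+2$, this contradicts (5) for every positive value of $C_A-K_2$.
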